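# A short proof that the compact convex relaxation of the Optimal Power Flow problem reaches the rank bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert introduced a family of convex quadratically constrained relaxations of the optimal power flow (OPF) problem with $\mathcal O(n)$ auxiliary variables, where $n$ is the number of buses. Her main theorem states that the best bound in this family equals the value of the semidefinite rank relaxation. We give a short, self-contained proof. We penalize the equations of the rank relaxation quadratically, and read the parameters of the convex relaxation from the residuals at a minimizer. The argument needs only compactness and the tangent inequality for convex functions. It uses no dual program, duality theorem or constraint qualification, and it also covers infeasible instances. A two-bus example shows that the best bound is in general a supremum and not a maximum.

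## 1. Introduction

The Optimal Power Flow (OPF) problem asks for the cheapest way to meet the demand of an alternating current network. Let $\mathcal N=\{1,\dots,n\}$ be the set of buses, $\mathcal N_g\subseteq\mathcal N$ the set of generators, and $G+\mathrm jB$ the admittance matrix. Bus $i$ has voltage $e_i+\mathrm jf_i$, a given load $p_i^d+\mathrm jq_i^d$, and production $p_i+\mathrm jq_i$, which is zero if $i\notin\mathcal N_g$. We write $x=(e,f)\in\mathbb R^{2n}$ and $y=(p,q)\in\mathbb R^{2|\mathcal N_g|}$. In rectangular coordinates [15], problem $(OPF)$ is to minimize

$$h(y)=\sum_{i\in\mathcal N_g}\big(C_ip_i^2+c_ip_i\big)$$

subject to

$$p_i-p_i^d=\sum_{k\in\mathcal N}\big[G_{ik}(e_ie_k+f_if_k)-B_{ik}(e_if_k-e_kf_i)\big],\qquad i\in\mathcal N,\tag{1}$$

$$q_i-q_i^d=-\sum_{k\in\mathcal N}\big[B_{ik}(e_ie_k+f_if_k)+G_{ik}(e_if_k-e_kf_i)\big],\qquad i\in\mathcal N,\tag{2}$$

$$\underline v_i\le e_i^2+f_i^2\le\overline v_i,\qquad i\in\mathcal N,\tag{3}$$

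$$\underline y\le y\le\overline y.\tag{4}$$

Here $C_i\ge0$, and the bounds are finite, with $0\le\underline v\le\overline v$ and $\underline y\le\overline y$.

The rank relaxation [1, 9] is a semidefinite program that gives strong lower bounds on $(OPF)$, but it is costly to solve at every node of a branch-and-bound tree. Quadratic convex reformulation [3] transfers such a bound to a cheaper convex problem. Godard et al. [5] did this for the OPF problem with variables for the products $x_ix_k$. Lambert [8] then showed that variables for the $2n$ squares are enough. This is the theorem we reprove.

The earlier proofs known to us go through semidefinite duality. The proof in [8] writes out the dual of the rank relaxation, takes the absence of a duality gap as known, and compares objective values at an optimal dual solution. The absence of a gap is a separate result. For linear costs it is derived in [5, Proposition 1] from strict dual feasibility and the conic duality theorem; see also [7]. A dual without gap is studied in [13], and an analogous reformulation theorem for general quadratic programs is given in [10] under strict feasibility. Our comments on [8] refer to its arXiv version; we have not consulted the later journal version.

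Our contribution is a proof that needs none of this duality theory. One penalized problem yields both the convexity of the reformulated objective and the lower bound on its value. Since no optimal dual solution is used, the proof also applies when none exists.

The ingredients have earlier sources. The test point $x=0$ in the upper bound comes from [5, 8]. The link between convexification and the Lagrangian is classical [14]. Obtaining multipliers from a quadratic penalty goes back at least to Beltrami [2] and McShane [12], and penalties are used for zero-gap results in [4]. We invoke no result from these papers.

Sections 2 and 3 recall the constraints and the objective of Lambert's relaxations. Section 4 states and proves the theorem. Section 5 gives the two-bus example, and Section 6 concludes.

## 2. The convexified constraints

We write the $2n$ balance equations (1)–(2) as

$$\langle A_r,xx^T\rangle+a_r^Ty=b_r,\qquad r\in\mathcal C,\tag{5}$$

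where $A_r$ is the symmetric matrix of the quadratic form on the right-hand side of the equation, and $\langle A,X\rangle=\operatorname{tr}(AX)$.

Following [8], a variable $z_i$ stands for $x_i^2$, for $i=1,\dots,2n$. The voltage bounds become

$$\underline v_i\le z_i+z_{i+n}\le\overline v_i,\qquad i\in\mathcal N.\tag{6}$$

Put $\lambda_r=\lambda_{\min}(A_r)$ and $\lambda'_r=\lambda_{\min}(-A_r)=-\lambda_{\max}(A_r)$. The eigenvalue shift of [6] replaces each equation (5) by two convex inequalities:

$$\langle A_r,xx^T\rangle+a_r^Ty-\lambda_r\sum_{i=1}^{2n}(x_i^2-z_i)\le b_r,\tag{7}$$

$$-\langle A_r,xx^T\rangle-a_r^Ty-\lambda'_r\sum_{i=1}^{2n}(x_i^2-z_i)\le-b_r.\tag{8}$$

Finally, (3) gives $|x_i|\le u_i$, where $u_i=u_{i+n}=\sqrt{\overline v_i}$ for $i\in\mathcal N$. On this symmetric box, the McCormick envelope [11] relaxes $z_i=x_i^2$ to

$$x_i^2\le z_i\le u_i^2,\qquad i=1,\dots,2n.\tag{9}$$

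At $x=0$, Constraints (7)–(8) read

$$\lambda_{\min}(A_r)\sum_{i=1}^{2n}z_i\ \le\ b_r-a_r^Ty\ \le\ \lambda_{\max}(A_r)\sum_{i=1}^{2n}z_i.\tag{10}$$

## 3. The family of compact relaxations

For a parameter $\alpha=(\phi,\gamma)\in\mathbb R^{\mathcal C}\times\mathbb R^n$, define

$$h_\alpha(x,y,z)=h(y)+\sum_{r\in\mathcal C}\phi_r\big(\langle A_r,xx^T\rangle+a_r^Ty-b_r\big)+\sum_{i\in\mathcal N}\gamma_i\big(x_i^2+x_{i+n}^2-z_i-z_{i+n}\big).$$

The relaxations of [8] are the problems

$$(\overline{OPF}_\alpha):\qquad\min\ \big\{h_\alpha(x,y,z)\ :\ (4),\ (6),\ (7),\ (8),\ (9)\big\}.$$

The function $h_\alpha$ is convex exactly when the matrix

$$S_\alpha=\sum_{r\in\mathcal C}\phi_rA_r+\operatorname{diag}(\gamma,\gamma)$$

is positive semidefinite.

## 4. The value of the best relaxation

We denote optimal values by $v(\cdot)$, with $v=+\infty$ for an infeasible minimization problem. The best convex bound in the family is the value of

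$$(P):\qquad\sup\ \big\{v(\overline{OPF}_\alpha)\ :\ S_\alpha\succeq0\big\}.$$

The rank relaxation is

$$(SDP):\qquad\left\{\begin{array}{lll}
\min&\displaystyle\sum_{i\in\mathcal N_g}\big(C_iY_{ii}+c_ip_i\big)&\\[3mm]
\text{s.t.}&\langle A_r,X\rangle+a_r^Ty=b_r,&r\in\mathcal C,\\[1mm]
&\underline v_i\le X_{ii}+X_{i+n,i+n}\le\overline v_i,&i\in\mathcal N,\\[1mm]
&\underline y\le y\le\overline y,\qquad X\succeq0,\qquad\begin{pmatrix}1&y^T\\y&Y\end{pmatrix}\succeq0,&
\end{array}\right.$$

where $Y_{ii}$ is the diagonal entry of $Y$ corresponding to $p_i$.

**Theorem 1** (Lambert [8, Theorem 1])**.** $v(P)=v(SDP)$.

*Proof.* Let $\Omega$ be the set of triples $\omega=(X,y,z)$ that satisfy $X\succeq0$, $z\ge0$, (4) and (6). It is nonempty, closed and convex, and $y$ and $z$ are bounded on it. Let $\rho(\omega)$ be the vector of the affine residuals

$$\langle A_r,X\rangle+a_r^Ty-b_r\quad(r\in\mathcal C),\qquad X_{ii}+X_{i+n,i+n}-z_i-z_{i+n}\quad(i\in\mathcal N).$$

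In $(SDP)$ we have $Y_{ii}\ge p_i^2$ and $C_i\ge0$, so $Y=yy^T$ is a best choice. Taking $z$ to be the diagonal of $X$, we see that

$$v(SDP)=\inf\ \{h(y):\ \omega\in\Omega,\ \rho(\omega)=0\}.\tag{11}$$

The convex function $L_\alpha(\omega)=h(y)+\alpha^T\rho(\omega)$ satisfies, by definition,

$$L_\alpha(xx^T,y,z)=h_\alpha(x,y,z),\qquad L_\alpha(X,y,z)=h_\alpha(0,y,z)+\langle S_\alpha,X\rangle.\tag{12}$$

$\diamond$ *We show that $v(P)\le v(SDP)$.* Let $S_\alpha\succeq0$, and let $(X,y,z)\in\Omega$ have zero residual. The point $(0,y,z)$ satisfies (4) and (6), and it satisfies (9) by (6) and $z\ge0$. It also satisfies (10), because $\sum_iz_i=\operatorname{tr}X$, $\ b_r-a_r^Ty=\langle A_r,X\rangle$ and $X\succeq0$. It is therefore feasible for $(\overline{OPF}_\alpha)$. By (12), its value is $h(y)-\langle S_\alpha,X\rangle\le h(y)$. The inequality now follows from (11).

$\diamond$ *We show that $v(P)\ge v(SDP)$.* For an integer $k\ge1$, put

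$$F_k(\omega)=h(y)+k\|\rho(\omega)\|^2.$$

The sublevel sets of $F_k$ in $\Omega$ are compact. Indeed, they are closed, and on each of them $y$, $z$ and $\rho$ are bounded. This bounds $\operatorname{tr}X$, and hence $X\succeq0$. So $F_k$ attains its minimum $m_k$ over $\Omega$ at some point $\omega_k$. Set

$$\alpha_k=2k\,\rho(\omega_k).$$

Then $L_{\alpha_k}$ and $F_k$ have the same gradient at $\omega_k$. For every $\omega\in\Omega$,

$$L_{\alpha_k}(\omega)\ \ge\ L_{\alpha_k}(\omega_k)+\langle\nabla F_k(\omega_k),\,\omega-\omega_k\rangle\ \ge\ L_{\alpha_k}(\omega_k)\ =\ m_k+k\|\rho(\omega_k)\|^2\ \ge\ m_k.\tag{13}$$

The first inequality is the convexity of $L_{\alpha_k}$. The second holds because $\omega_k$ minimizes $F_k$ on the segment $[\omega_k,\omega]\subseteq\Omega$.

Take $X=xx^T$ in (13). By (12), $h_{\alpha_k}(x,y,z)\ge m_k$ for every $x\in\mathbb R^{2n}$ and every $(y,z)$ that satisfies (4), (6) and $z\ge0$. This has two consequences. First, the quadratic form $x^TS_{\alpha_k}x$ is bounded below, so $S_{\alpha_k}\succeq0$. Second, every feasible point of $(\overline{OPF}_{\alpha_k})$ has value at least $m_k$. Hence

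$$v(P)\ \ge\ v(\overline{OPF}_{\alpha_k})\ \ge\ m_k.\tag{14}$$

Finally, let $t<v(SDP)$ be real. The compact sets $\{\omega\in\Omega:F_k(\omega)\le t\}$ decrease with $k$. A point in all of them would have $\rho(\omega)=0$ and $h(y)\le t$, contrary to (11). So they are empty for large $k$, that is, $m_k>t$. By (14), $v(P)>t$, and $t<v(SDP)$ was arbitrary. $\square$

**Remark.** To check (7)–(8) at $x=0$, the proof in [8] asserts that $\langle A_r,X\rangle\ge0$ and $\langle-A_r,X\rangle\ge0$. These fail in general, since $A_r$ may be indefinite. The eigenvalue bounds (10) are what that step needs.

The proof also identifies good parameters. Part (ii) below recovers [8, Corollary 1]. Put $w_i(X)=X_{ii}+X_{i+n,i+n}$. As usual, when $v(SDP)$ is finite, we call $\phi$ and $\overline\gamma,\underline\gamma\ge0$ *optimal dual variables* for the balance and voltage constraints if the Lagrangian

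$$\Lambda(X,y)=h(y)+\sum_{r\in\mathcal C}\phi_r\big(\langle A_r,X\rangle+a_r^Ty-b_r\big)+\sum_{i\in\mathcal N}\Big[\overline\gamma_i\big(w_i(X)-\overline v_i\big)+\underline\gamma_i\big(\underline v_i-w_i(X)\big)\Big]$$

is at least $v(SDP)$ for all $X\succeq0$ and all $y$ satisfying (4).

**Corollary 1.**

(i) Each $\alpha_k$ is feasible for $(P)$, and $v(\overline{OPF}_{\alpha_k})\to v(SDP)$ as $k\to\infty$.

(ii) If $(\phi,\overline\gamma,\underline\gamma)$ are optimal dual variables, then $\alpha=(\phi,\overline\gamma-\underline\gamma)$ is an optimal solution of $(P)$.

*Proof.* Part (i) is contained in the proof of Theorem 1. For (ii), Constraints (6) give, on $\Omega$,

$$L_\alpha(X,y,z)-\Lambda(X,y)=\sum_{i\in\mathcal N}\Big[\overline\gamma_i(\overline v_i-z_i-z_{i+n})+\underline\gamma_i(z_i+z_{i+n}-\underline v_i)\Big]\ge0.$$

Thus $L_\alpha\ge v(SDP)$ on $\Omega$. As in the passage from (13) to (14), it follows that $S_\alpha\succeq0$ and $v(\overline{OPF}_\alpha)\ge v(SDP)=v(P)$. $\square$

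## 5. An instance with no best parameter

Problem $(P)$ is written as a maximum in [8]. The following example, which is not needed for Theorem 1, shows that this maximum must be read as a supremum.

Take two generators joined by a lossless line, with no loads, $G=0$, $B_{12}=B_{21}=1$ and $B_{11}=B_{22}=-1$. Equations (1)–(2) become

$$p_2=-p_1=e_1f_2-e_2f_1,\qquad q_i=e_i^2+f_i^2-e_1e_2-f_1f_2\quad(i=1,2).$$

Let $h(y)=p_1$, and impose $-1\le p_i\le1$, $\ -1\le q_i\le0$ and $\tfrac12\le e_i^2+f_i^2\le2$.

We first check that $v(SDP)=0$. The point $e=(1,1)$, $f=0$, $y=0$ is feasible for $(OPF)$, so $(SDP)$ is feasible. Write any feasible $X$ as a sum of matrices $xx^T$. Each term contributes $(e_1-e_2)^2+(f_1-f_2)^2$ to $q_1+q_2$. Since $q_1+q_2\le0$, every term has $e_1=e_2$ and $f_1=f_2$, and so $p_1=0$.

Now let $\alpha=(\phi,\gamma)$ be any parameter with $S_\alpha\succeq0$. For $\theta\in\mathbb R$, put

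$$x_\theta=(1,\cos\theta,0,\sin\theta),\qquad y_\theta=(-\sin\theta,\sin\theta,0,0),\qquad z=(1,1,0,0).$$

The point $(0,y_\theta,z)$ satisfies (4), (6) and (9). At this point, $b_r-a_r^Ty_\theta$ equals $x_\theta^TA_rx_\theta$ for the equations (1), and $x_0^TA_rx_0$ for the equations (2). Since $\|x_\theta\|^2=\|x_0\|^2=2=\sum_iz_i$, it satisfies (10) too, and so it is feasible for $(\overline{OPF}_\alpha)$.

Let $\psi$ be the sum of the two components of $\phi$ attached to (2). By (12) and $S_\alpha\succeq0$,

$$v(\overline{OPF}_\alpha)\le h_\alpha(0,y_\theta,z)\le h_\alpha(x_\theta,y_\theta,z)=-\sin\theta+\psi\,(1-\cos\theta).$$

The right-hand side is negative for small $\theta>0$. Hence every feasible $\alpha$ gives a bound strictly below $v(P)=v(SDP)=0$. By Corollary 1(ii), this instance has no optimal dual variables, so it lies outside the reach of any argument that starts from an optimal dual solution.

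## 6. Conclusion

The equality between the best compact relaxation and the rank relaxation follows from one test point and one penalized problem. The proof uses no property of the network beyond the form (5) of its equations and the bounds (3)–(4). Optimal dual variables give a best parameter whenever they exist. In all cases, the scaled residuals $\alpha_k$ give convex relaxations whose values tend to the rank bound.

## References

[1] X. Bai, H. Wei, K. Fujisawa and Y. Wang. Semidefinite programming for optimal power flow problems. *International Journal of Electrical Power & Energy Systems*, 30:383–392, 2008.

[2] E. J. Beltrami. A constructive proof of the Kuhn–Tucker multiplier rule. *Journal of Mathematical Analysis and Applications*, 26:297–306, 1969.

[3] S. Elloumi and A. Lambert. Global solution of non-convex quadratically constrained quadratic programs. *Optimization Methods and Software*, 34:98–114, 2019.

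[4] E. Ernst and M. Volle. Generalized Courant–Beltrami penalty functions and zero duality gap for conic convex programs. *Positivity*, 17, 2013.

[5] H. Godard, S. Elloumi, A. Lambert, J. Maeght and M. Ruiz. Novel approach towards global optimality of optimal power flow using quadratic convex optimization. arXiv:1903.05390, 2019.

[6] P. L. Hammer and A. A. Rubin. Some remarks on quadratic programming with 0-1 variables. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4:67–79, 1970.

[7] C. Josz and D. Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. *Optimization Letters*, 10:3–10, 2016.

[8] A. Lambert. A tight compact quadratically constrained convex relaxation of the Optimal Power Flow problem. arXiv:2105.00453, 2021. Journal version: *Computers & Operations Research*, 166:106626, 2024.

[9] J. Lavaei and S. H. Low. Zero duality gap in optimal power flow problem. *IEEE Transactions on Power Systems*, 27:92–107, 2012.

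[10] C. Lu, Y. Fei, G. Kang, G. Qu, Z. Deng, Q. Jin and S.-C. Fang. Enhancing quadratic programming solvers via quadratic nonconvex reformulation. arXiv:2508.20897, 2025.

[11] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10:147–175, 1976.

[12] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

[13] A. Oustry, C. D'Ambrosio, L. Liberti and M. Ruiz. Certified and accurate SDP bounds for the ACOPF problem. *Electric Power Systems Research*, 212:108278, 2022.

[14] S. Poljak, F. Rendl and H. Wolkowicz. A recipe for semidefinite relaxation for (0,1)-quadratic programming. *Journal of Global Optimization*, 7:51–73, 1995.

[15] G. L. Torres and V. H. Quintana. An interior-point method for nonlinear optimal power flow using voltage rectangular coordinates. *IEEE Transactions on Power Systems*, 13:1211–1218, 1998.
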